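# Generalization of Energy-guided Entropic Optimal Transport by Two Averagings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-guided solvers for Entropic Optimal Transport (EOT) learn a plan by maximizing an empirical dual objective. The main guarantee for this method, due to Mokrov et al. (2024), bounds the expected KL error of the plan by an approximation term and two Rademacher complexities, each with coefficient 4. We give a short self-contained proof. It starts from the fact that a signed sum is at most its supremum, integrates out the points which carry a minus sign, and averages over the signs. It needs no duality theorem, second sample, exchange argument or case analysis. The coefficients come out as 2, and we show that neither can be lowered.

## 1 Introduction

Entropic regularization (Cuturi, 2013) is a standard way to make Optimal Transport tractable. When the marginals are known only through samples, Mokrov et al. (2024) fit a single potential and read the conditional plans off it as Gibbs distributions. Their Theorem 4 controls the distance between the resulting plan and the true one.

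The original proof first identifies the KL error with the duality gap. It then splits the gap into three absolute values, treats one of them by a lemma with two cases, and calls the symmetrization lemma of learning theory. The probabilistic work is done inside that lemma, whose usual proof doubles the sample and exchanges points between the two copies. Later analyses in the same line (Korotin et al., 2024; Kolesov et al., 2024; Dyachenko et al., 2026) follow a similar scheme.

**Contributions.** We reprove the guarantee from the definitions.

1. We replace symmetrization by two averagings of a trivial inequality (§3.2).
2. Together with a one-line computation of the KL error (§3.1), this gives the full theorem with half the estimation term (§3.3). The entire proof is Appendices A.1–A.3.
3. Separately, we show that both resulting coefficients are optimal (§5).

**Notations.** The sets $\mathcal X\subset\mathbb R^{D_x}$ and $\mathcal Y\subset\mathbb R^{D_y}$ are compact, and $\mathcal C(\cdot)$ stands for continuous real functions. We fix absolutely continuous distributions $\mathbb P$ on $\mathcal X$ and $\mathbb Q$ on $\mathcal Y$, a cost $c\in\mathcal C(\mathcal X\times\mathcal Y)$ and $\varepsilon>0$. We write $\Pi(\mathbb P,\mathbb Q)$ for the couplings and $H$ for differential entropy.

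## 2 Background

### 2.1 Entropic Optimal Transport

The EOT value is
$$
F^*=\min_{\pi\in\Pi(\mathbb P,\mathbb Q)}\Big\{\int c\,d\pi-\varepsilon\int_{\mathcal X}H(\pi(\cdot|x))\,d\mathbb P(x)\Big\},\tag{1}
$$
and the EOT plan $\pi^*$ is the minimizer. We assume $F^*<\infty$, since otherwise the bound to be proved has an infinite right-hand side. Then $\pi^*$ has a density $p^*(y|x)$ with respect to $d\mathbb P(x)\,dy$, and
$$
F^*=\int\big[c(x,y)+\varepsilon\log p^*(y|x)\big]\,d\pi^*(x,y).\tag{2}
$$

**Energy-based plans.** For a potential $f\in\mathcal C(\mathcal Y)$, put
$$
Z(f,x)=\int_{\mathcal Y}e^{(f(y)-c(x,y))/\varepsilon}\,dy,\qquad f^C(x)=-\varepsilon\log Z(f,x).
$$
The function $f^C$ is continuous. The plan and the weak dual objective associated with $f$ are
$$
d\pi^f(x,y)=e^{(f^C(x)+f(y)-c(x,y))/\varepsilon}\,d\mathbb P(x)\,dy,\qquad F(f)=\int f^C\,d\mathbb P+\int f\,d\mathbb Q.\tag{3}
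$$
Mokrov et al. (2024) denote $F^*$, $F$ and $f^C$ by $F^{w,*}_{C_{\rm EOT}}$, $F^w_{C_{\rm EOT}}$ and $f^{C_{\rm EOT}}$. Strong duality says that $F^*=\sup_f F(f)$ (Gozlan et al., 2017), but we will not use it.

### 2.2 Rademacher complexity

Let $\mu$ be a distribution on a compact Euclidean set $\mathcal Z$, and let $\mathcal H\subset\mathcal C(\mathcal Z)$ be nonempty. For $\sigma\in\{\pm1\}^N$ and $z\in\mathcal Z^N$, define
$$
S_\sigma(z)=\sup_{h\in\mathcal H}\frac1N\sum_{n=1}^N\sigma_nh(z_n),\qquad
\mathcal R_N(\mathcal H,\mu)=2^{-N}\sum_\sigma\int S_\sigma\,d\mu^{\otimes N}.\tag{4}
$$
As in Mokrov et al. (2024), there is no absolute value in the supremum. Each $S_\sigma$ is a supremum of continuous functions on a compact set, so it is lower semicontinuous and bounded below. Tonelli's theorem therefore applies to it. Since $S_\sigma+S_{-\sigma}\ge0$, we have $\mathcal R_N(\mathcal H,\mu)\in[0,\infty]$.

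## 3 Bounding the error of learned plans by averaging

We first express the error of a plan through $F$ (§3.1), then compare empirical and true means (§3.2), and finally state the guarantee (§3.3). Appendix A contains the proofs.

### 3.1 The error as a duality gap

**Lemma 1 (KL error of an energy-based plan).** *For every $f\in\mathcal C(\mathcal Y)$,*
$$
\varepsilon\,\mathrm{KL}(\pi^*\Vert\pi^f)=F^*-F(f).
$$

This is Theorem 2 of Mokrov et al. (2024). We reprove it by integrating a log-density ratio, which is their computation in condensed form.

### 3.2 Averaging procedure

**Lemma 2 (A common majorant for all deviations).** *In the setting of §2.2, there is a Borel function $B:\mathcal Z^N\to(-\infty,\infty]$, bounded below, such that $\int B\,d\mu^{\otimes N}=\mathcal R_N(\mathcal H,\mu)$ and*
$$
\frac1N\sum_{n=1}^Nh(z_n)-\int h\,d\mu\le2B(z)\qquad\text{for all }h\in\mathcal H,\ z\in\mathcal Z^N.
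$$

The function $B$ is obtained from $S_\sigma$ in two stages:

1. Integrate out every point $z_n$ with $\sigma_n=-1$.
2. Average over $\sigma$.

Both stages preserve inequalities and overall means. Together they turn the term $\sigma_nh(z_n)$ into $\frac12\big(h(z_n)-\int h\,d\mu\big)$. Thus the minus signs supply the centering, which the usual proof obtains from a second sample.

### 3.3 The finite sample guarantee

Let $X_N=(x_1,\dots,x_N)$ be i.i.d. from $\mathbb P$ and $Y_M=(y_1,\dots,y_M)$ be i.i.d. from $\mathbb Q$. The two datasets may depend on each other. Let $\mathcal F\subset\mathcal C(\mathcal Y)$ be any nonempty class, and set
$$
\mathcal F^C=\{f^C:f\in\mathcal F\},\qquad
\widehat F(f)=\frac1N\sum_{n=1}^Nf^C(x_n)+\frac1M\sum_{m=1}^Mf(y_m).
$$

**Theorem 1 (Error of the learned plan).** *If $\widehat f$ maximizes $\widehat F$ over $\mathcal F$, then*
$$
\mathbb E\,\mathrm{KL}(\pi^*\Vert\pi^{\widehat f})\le
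\underbrace{\varepsilon^{-1}\big[2\mathcal R_N(\mathcal F^C,\mathbb P)+2\mathcal R_M(\mathcal F,\mathbb Q)\big]}_{\text{estimation}}
+\underbrace{\varepsilon^{-1}\big[F^*-\sup_{f\in\mathcal F}F(f)\big]}_{\text{approximation}}.\tag{5}
$$

Theorem 4 of Mokrov et al. (2024) is (5) with 4 in place of each 2. It follows because the complexities are nonnegative. If the maximizer is not chosen measurably, the same proof gives (5) for the outer expectation.

## 4 Related works

We discuss guarantees for EOT solvers first, and then the learning-theoretic arguments closest to ours.

### 4.1 Guarantees for weak dual solvers

The statement, and the idea of proving it through the duality gap, belong to Mokrov et al. (2024). Korotin et al. (2024) use Rademacher bounds for Gaussian mixture potentials. Kolesov et al. (2024) treat barycenters and bound the estimation error by twice an expected representativeness. Dyachenko et al. (2026) treat a variational objective and use twice an expected uniform deviation, followed by standard symmetrization. Puchkin et al. (2026) obtain faster rates under additional assumptions on the reference process and the class of potentials.

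Working with one-sided deviations also removes a slip in the original proof. That proof uses
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d\mathbb Q-\frac1M\sum_mf(y_m)\Big|\le2\mathcal R_M(\mathcal F,\mathbb Q).
$$
Under definition (4), this fails when $\mathcal F$ consists of one function which is not $\mathbb Q$-a.s. constant: the left side is positive and the right side is zero. Theorem 1 shows that the published statement is nevertheless correct.

### 4.2 Symmetrization

The expectation form of Lemma 2 is the classical symmetrization inequality; see Giné and Zinn (1984) and Shalev-Shwartz and Ben-David (2014, Lemma 26.2). The textbook proof introduces a ghost sample, applies Jensen's inequality, checks invariance in law under exchanges between the samples, and splits a supremum in two. The passage to an excess risk bound with coefficient 2 is also standard (ibid., Theorem 26.3), and Appendix A.3 follows it.

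The closest argument we know is that of Wang and Mao (2023, Lemma 4.1). They use the supersample of Steinke and Zakynthinou (2020), an $N\times2$ array from which a random mask selects the training set. By a symmetry argument, they write the expected generalization error as twice the correlation between the mask and the losses in one column. This yields the Rademacher bound. Integrating a point out amounts to averaging over a fresh copy of it, so Lemma 2 can be viewed as an integrated form of their identity. Our form dispenses with the array, the selection of a training set and the symmetry step, and uses only the variables already present in (4).

The table compares the routes to the theorem, counting the steps inside cited lemmas. The middle columns describe what one gets by combining Lemma 1 with each general argument.

| Ingredient | Original proof | Textbook route | Supersample route | This paper |
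|---|---|---|---|---|
| Three absolute values and a case lemma | yes | no | no | no |
| Splitting a supremum between two copies | yes | yes | no | no |
| Second sample | yes | yes | yes | no |
| Symmetry between two copies | yes | yes | yes | no |
| Coefficient | 4 | 2 | 2 | 2 |

## 5 Analytical illustrations

Two examples show that the short proof loses nothing in the constants. They play no part in the proof of Theorem 1.

**Theorem 2 (Optimality of the coefficients).** *Fix $N,M\ge1$, $\varepsilon>0$, $0\le a<2$ and $b\ge0$. If the coefficients $(2,2)$ in (5) are replaced by $(a,b)$, or by $(b,a)$, then the inequality fails for some EOT problem and some finite class $\mathcal F$ with zero approximation error. It fails for every choice of the maximizer $\widehat f$.*

Both examples adapt the familiar class which memorizes the training set (Shalev-Shwartz and Ben-David, 2014, §2.2). In the first, the potentials memorize the target sample. In the second, their transforms memorize the source sample.

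## 6 Discussion

The finite sample guarantee for energy-guided EOT follows from one log-density identity and Tonelli's theorem. The simplification lies in the proof of Lemma 2 and in the removal of the original error splitting. The identity in Lemma 1 and the symmetrization inequality itself are known.

The **limitations** are those of the original statement. The bound holds in expectation and ignores optimization and MCMC errors. Turning it into a rate requires estimating the complexities and the approximation error for a specific class. Theorem 2 concerns the worst case and does not exclude faster rates for structured classes.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

By (3), $\pi^f$ has a positive density with respect to $d\mathbb P(x)\,dy$, and $\pi^*$-almost everywhere
$$
\varepsilon\log\frac{d\pi^*}{d\pi^f}(x,y)=\big[c(x,y)+\varepsilon\log p^*(y|x)\big]-\big[f^C(x)+f(y)\big].
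$$
Integrate against $\pi^*$. The first bracket gives $F^*$ by (2). The second gives $F(f)$, because $\pi^*$ has marginals $\mathbb P$ and $\mathbb Q$. ∎

### A.2 Proof of Lemma 2

For all $h$, $\sigma$ and $z$, we have $\frac1N\sum_n\sigma_nh(z_n)\le S_\sigma(z)$. Integrating out the points with a minus sign gives
$$
\frac1N\sum_{n:\,\sigma_n=1}h(z_n)-\frac1N\sum_{n:\,\sigma_n=-1}\int h\,d\mu\ \le\ \int S_\sigma(z)\prod_{n:\,\sigma_n=-1}d\mu(z_n)\ =:\ B_\sigma(z).
$$
Now average over $\sigma$. Each index $n$ lies in each of the two sums for half of the sign vectors, so
$$
\frac12\Big[\frac1N\sum_{n=1}^Nh(z_n)-\int h\,d\mu\Big]\ \le\ 2^{-N}\sum_\sigma B_\sigma(z)\ =:\ B(z).
$$
By Tonelli's theorem, $B_\sigma$ is Borel, bounded below, and has the same $\mu^{\otimes N}$-integral as $S_\sigma$. Hence $\int B\,d\mu^{\otimes N}=\mathcal R_N(\mathcal H,\mu)$. ∎

### A.3 Proof of Theorem 1

Let $B_1$ and $B_2$ be the functions of Lemma 2 for $(\mathcal F^C,\mathbb P,N)$ and $(\mathcal F,\mathbb Q,M)$, and put $D=2B_1(X_N)+2B_2(Y_M)$. Then $\widehat F-F\le D$ on all of $\mathcal F$. For any fixed $f\in\mathcal F$, Lemma 1 and the maximality of $\widehat f$ give
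$$
\varepsilon\,\mathrm{KL}(\pi^*\Vert\pi^{\widehat f})=F^*-F(\widehat f)\le F^*-\widehat F(\widehat f)+D\le F^*-\widehat F(f)+D.
$$
The right-hand side has expectation $F^*-F(f)+2\mathcal R_N(\mathcal F^C,\mathbb P)+2\mathcal R_M(\mathcal F,\mathbb Q)$. Taking the infimum over $f\in\mathcal F$ proves (5). ∎

### A.4 Proof of Theorem 2

Multiplying $\varepsilon$, $c$ and all potentials by one positive number changes neither side of (5), so take $\varepsilon=1$.

In both examples, $\mathcal F$ contains $f_0\equiv0$, and $\mathbb Q$ is the second marginal of $\pi^{f_0}$. By (3), the objective in (1) takes the value $F(f_0)$ at $\pi^{f_0}$, so $F^*\le F(f_0)$. Lemma 1 then gives $F^*=F(f_0)=\max_{\mathcal F}F$, and the approximation error is zero.

We also use the following bound for a finite class, obtained by moving the supremum in (4) inside the sum:
$$
\mathcal R_N(\mathcal H,\mu)\le\frac12\int\Big(\max_{h\in\mathcal H}h-\min_{h\in\mathcal H}h\Big)d\mu.\tag{6}
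$$
All functions below are locally constant, hence continuous.

**The target coefficient.** Let $c=0$ and let $\mathbb P$ be uniform on $\mathcal X=[0,1]$. Let $\mathcal Y$ consist of $K$ disjoint closed intervals $I_1,\dots,I_K$ of length $1/K$, so that $\mathbb Q$ is uniform. For each $M$-element set $A\subset\{1,\dots,K-1\}$, define
$$
f_A=\begin{cases}1/K&\text{on }I_k,\ k\in A,\\ -1&\text{on }I_k,\ k\notin A,\ k<K,\\ \beta&\text{on }I_K,\end{cases}
\qquad e^\beta=K-Me^{1/K}-\frac{K-1-M}{e}.
$$
For large $K$, the number $\beta$ is well defined and lies in $[0,\log K]$. Let $\mathcal F$ consist of $f_0$ and all the $f_A$.

Every $f\in\mathcal F$ satisfies $\int e^f dy=1$. Thus $\mathcal F^C=\{0\}$ and $\mathcal R_N(\mathcal F^C,\mathbb P)=0$. By (6) and Lemma 1, as $K\to\infty$,
$$
\mathcal R_M(\mathcal F,\mathbb Q)\le\frac12\Big(1+\frac{1+\log K}{K}\Big)\to\frac12,\qquad
\mathrm{KL}(\pi^*\Vert\pi^{f_A})=\frac{K-1-M-M/K-\beta}{K}\to1.
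$$
With probability $(1-1/K)^M\to1$, no $y_m$ lies in $I_K$. On this event some $A$ has $\widehat F(f_A)=1/K>0=\widehat F(f_0)$, so $\widehat f\ne f_0$. The expected KL error therefore tends to 1. The bound with coefficients $(b,a)$ has upper limit at most $a/2<1$, so it fails for large $K$.

**The source coefficient.** Fix $K$ with $1-N/K>a/2$. Let $\mathbb P$ be uniform on the union $\mathcal X$ of $K$ disjoint closed intervals $I_1,\dots,I_K$ of equal length. Let $A$ range over the $N$-element subsets of $\{1,\dots,K\}$, and write $I_A=\bigcup_{k\in A}I_k$. Let $\mathcal Y$ consist of disjoint closed unit intervals $J_0$ and $J_A$, one for each $A$. For small $\eta>0$, define
$$
e^{-c(x,y)}=\begin{cases}1&y\in J_0,\\ \eta^3&y\in J_A,\ x\in I_A,\\ \eta&y\in J_A,\ x\notin I_A,\end{cases}
\qquad
f_A=\begin{cases}0&\text{on }J_0,\\ \log(1/\eta)&\text{on }J_A,\\ -1&\text{elsewhere.}\end{cases}
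$$
Again $\mathcal F$ consists of $f_0$ and all the $f_A$. Put $L=\binom{K-1}{N}\ge1$. As $\eta\to0$,
$$
Z(f_0,x)=1+L\eta+O(\eta^3),\qquad
Z(f_A,x)=\begin{cases}1+L\eta/e+O(\eta^2)&x\in I_A,\\ 2+O(\eta)&x\notin I_A.\end{cases}
$$
In particular $\mathbb Q(J_0)=1-O(\eta)$, and so $\int\max_A|f_A|\,d\mathbb Q\to0$. By (6) and Lemma 1,
$$
\mathcal R_M(\mathcal F,\mathbb Q)\to0,\qquad
\limsup_{\eta\to0}\mathcal R_N(\mathcal F^C,\mathbb P)\le\frac{\log2}{2},\qquad
\mathrm{KL}(\pi^*\Vert\pi^{f_A})\to\Big(1-\frac NK\Big)\log2.
$$
The source sample always lies in some $I_A$, and $f_A^C>f_0^C$ on $I_A$ for small $\eta$. With probability tending to 1, all the $y_m$ lie in $J_0$. On this event $\widehat F(f_A)>\widehat F(f_0)$, so $\widehat f\ne f_0$. The expected KL error therefore tends to $(1-N/K)\log2$. The bound with coefficients $(a,b)$ has upper limit at most $(a/2)\log2$, which is smaller, so it fails for small $\eta$. ∎
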